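# A Centerpoint Theorem for Quadrics and the Oracle Complexity of Reverse Polar and Indefinite Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many cutting planes are needed to solve problems whose only nonconvex part is one indefinite quadratic function, when the convex data are given by oracles and the dimension is arbitrary. Maximizing a quadratic function with $k$ positive eigenvalues over a convex body of dimension larger than $k$, with an error of at most $\eta$ times its range, takes $\eta^{-k/2}$ oracle calls for every $\eta\in(0,1)$. The Single Reverse Polar problem in $\mathbb R^n\times\mathbb R^n$ with centrally symmetric data, threshold $\alpha>0$ and tolerance $\delta$ takes $(1+\alpha/\delta)^{(n-1)/2}$ calls. Both counts are worst-case upper and lower bounds, up to factors polynomial in the dimension and in the logarithms of the numerical data. They concern oracle calls, not arithmetic operations. The upper bounds follow from a new centerpoint theorem, which gives points of large Tukey depth close to a quadric.

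**Keywords:** *Single reverse polar problems, indefinite quadratic programming, cutting plane algorithms, centerpoints, oracle complexity*

**AMS Subject Classification:** *90C26, 90C20, 90C60, 52A35*

## 1 Introduction

The Single Reverse Polar problem (SRP) of Bigi, Frangioni and Zhang [1] consists of two convex programs, in variables $x,w\in\mathbb R^n$, tied by the constraint $wx\ge\alpha$. It contains the canonical DC problem [2] and separable linear complementarity programs. The algorithms of [1] refine outer approximations of the convex data by cuts, and test global optimality by maximizing $wx$ over these approximations. They terminate for every positive tolerance, but no bound on the number of cuts is given. This number limits the use of outer approximation on large instances, which is one of the aims stated in [1].

In this paper we determine the number of cuts that the best method needs, uniformly in the dimension and in the accuracy. Up to factors polynomial in the dimension and in the logarithms of the data, the results are the following.

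- For SRP with $wx\ge\alpha-2\sigma$ on the convex domain, $(1+\sigma/\delta)^{n/2}$ oracle calls suffice to reach tolerance $\delta$. If $\sigma=\alpha$, or if the data are centrally symmetric and $\alpha>0$, then $(1+\alpha/\delta)^{(n-1)/2}$ calls are sufficient and, in the worst case, necessary.
- For maximizing a quadratic function with $k$ positive eigenvalues over an arbitrary convex body in $\mathbb R^d$, $d>k$, to within $\eta$ times its range, $\eta^{-k/2}$ calls are sufficient and, in the worst case, necessary.

No factor $c^n$ or $c^k$ is hidden in these statements, so they give the exact exponential growth rate at every accuracy. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.

In fixed dimension such exponents are familiar from polyhedral approximation [3] and from packing bounds for DC cutting plane methods [4]. The difficulty lies in the dependence on the dimension. Vavasis's algorithm for quadratic programs [5] solves $\lceil d(d+1)/\sqrt\eta\,\rceil^k$ convex programs, and its recent refinements [6, 7] also rely on a mesh. At $\eta=1/2$ this is of order $d^{2k}$ or more, against $2^{k/2}$ here.

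For bilinear problems over centered bodies, Naszódi's sampling argument [8] gives about $(1+\alpha/\delta)^n$ test points, the square of the count above. The polytopes of Naszódi, Nazarov and Ryabogin [9] have the right exponent, but lose a factor $e^{O(n)}$. The accuracy attainable with polynomially many calls is known up to a constant factor for the Euclidean norm [10] and for containment of convex bodies [11]. We know of no earlier bound for indefinite forms that is tight up to polynomial factors in all dimensions. On the other hand, [5–7, 10, 11] also bound running times, which we do not.

Our algorithms cut at a deep point of the set of remaining candidates. This is the principle of the center of gravity method, which Basu and Oertel [12] extended to nonconvex constraint sets through Helly numbers. The new ingredient is a nearly sharp bound on the depth available close to a quadric. Its proof uses a concave profile modelled on the one in Bobkov's isoperimetric inequality [13]. It is also related in spirit to Eldan's trade-off between entropy and covariance [14] and to maximal quadratic-free sets [15], although it uses no result of these papers.

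Section 2 introduces the problems and the oracle model. Section 3 proves the centerpoint theorem, and Section 4 builds the algorithms on it. Section 5 contains the lower bounds, and Section 6 some final remarks.

## 2 The Problems and the Oracle Model

Scalar products are denoted by juxtaposition. We write $B_L$ for the Euclidean ball of radius $L$ about the origin and $C^*=\{\lambda\mid \lambda z\le1\ \ \forall z\in C\}$ for the polar of $C$. A set or a measure is *symmetric* if it is invariant under $z\mapsto-z$.

With a quadratic function $q(z)=z^TAz+2cz+c_0$, $A$ symmetric, we associate
$$b(z,z')=z^TAz'+c(z+z')+c_0 ,$$
so that
$$b(z,z')=2q\Big(\frac{z+z'}2\Big)-\frac{q(z)+q(z')}2. \tag{1}$$
The *index* of $q$ is the number of positive eigenvalues of $A$. For a quadratic form it equals the largest dimension of a subspace on which the form is positive definite. The *homogenization* of $q$ is the form $z^TAz+2\xi\, cz+c_0\xi^2$ in $(z,\xi)$. Its index exceeds that of $q$ by at most one.

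The first problem is
$$(SRP)\qquad \gamma^*=\min\{f(x)+g(w)\mid x\in\Omega,\ w\in\Gamma,\ wx\ge\alpha\},$$
where $\Omega,\Gamma\subset\mathbb R^n$ are convex bodies and $f,g$ are convex functions, subdifferentiable on them. We put $z=(x,w)$, $F(z)=f(x)+g(w)$ and
$$R(\gamma)=\{z\in\Omega\times\Gamma\mid F(z)\le\gamma\}.$$
The form $q(z)=wx$ has index $n$, and $b(z,z')=(wx'+w'x)/2$.

As in [1], we assume that the problem is feasible and has a *low point*, that is, an interior point $\bar z$ of $\Omega\times\Gamma$ with $F(\bar z)<\gamma^*$. Then $R(\gamma^*)$ contains a ball, whose radius we call $r$. We also assume $\Omega\times\Gamma\subseteq B_L$ for a known $L$.

Accuracy is measured, as in [1], by
$$\phi(\delta)=\inf\{F(z)\mid z\in\Omega\times\Gamma,\ wx>\alpha+\delta\}.$$
To *solve (SRP) with tolerance* $\delta>0$ means to return a feasible $z$ with $F(z)\le\phi(\delta)$, or to state correctly that $\phi(\delta)=+\infty$.

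The data are accessed through an oracle, which tells whether a given $z$ belongs to $\Omega\times\Gamma$. If it does not, the oracle returns $a\ne0$ with $ay\le az$ for all $y\in\Omega\times\Gamma$. If it does, the oracle returns $F(z)$ and a subgradient $a$ of $F$ at $z$. Thus each call gives one cut. An algorithm must work with every oracle that meets this specification.

The second problem generalizes the optimality test of [1]:
$$(QP)\qquad q_{\max}=\max\{q(z)\mid z\in K\}.$$
Here $q$ is a known nonconstant quadratic function on $\mathbb R^d$ of index at most $k$, where $k\ge1$. The convex body $K\subseteq B_L$ contains a ball of radius $r$ and is given by a separation oracle, and $L$ and $r$ are known. Let $q_{\min}$ be the minimum of $q$ over $K$. Following [5], a point $z\in K$ is *$\eta$-approximate* if
$$q_{\max}-q(z)\le\eta\,(q_{\max}-q_{\min}).$$

The usual approach writes $q$ as a difference of convex quadratic functions and discretizes one of them. The two parts may, however, be much larger than their difference.

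**Example 2.1** Let $\Omega=[-1,1]^n$ and $\Gamma=\Omega^*$, so that $|wx|\le1$ on $\Omega\times\Gamma$. Suppose $wx=q_1-q_2$ with positive semidefinite forms $q_1,q_2$. Averaging over simultaneous signed permutations of $x$ and $w$ does not increase the maximum of $q_1$ on $\Omega\times\Gamma$. It turns $q_1$ into $a_1\|x\|^2+2a_2wx+a_3\|w\|^2$ with
$$a_1a_3\ge\max\{a_2^2,(a_2-1/2)^2\}\ge1/16.$$
Hence that maximum is at least $a_1n+a_3\ge\sqrt n/2$.

For this reason the analysis below does not split $q$.

## 3 Deep Points Close to a Quadric

We first show that a symmetric convex set on which $q$ is small has a valid inequality removing a definite fraction of any measure on which $q$ is large. We then apply this to the set of deep points of the measure. Throughout, $m\ge1$ is an integer and
$$\psi_m(\eta)=\frac{\eta^{(m-1)/2}}{5(m+1)^2}.$$

### 3.1 A Rounding Lemma

Let
$$T(s)=c_m\int_s^\infty(1+u^2)^{-m/2-1}\,du ,$$
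where $c_m$ makes $T$ a decreasing bijection from $\mathbb R$ onto $(0,1)$. Substituting $u=\tan\varphi$ and using $\cos\varphi\le e^{-\varphi^2/2}$, we get
$$\frac1{c_m}=\int_{-\pi/2}^{\pi/2}\cos^m\varphi\,d\varphi\le\sqrt{2\pi/m}. \tag{2}$$
Define a continuous function $I$ on $[0,1]$ by $I(0)=I(1)=0$ and
$$I(T(s))=\frac{c_m}m(1+s^2)^{-m/2}=c_m\int_s^\infty u\,(1+u^2)^{-m/2-1}\,du .$$
Differentiation gives $I'(T(s))=s$ and $I''(T(s))=-(1+s^2)^{m/2+1}/c_m$. Hence, on $(0,1)$,
$$I>0,\qquad I''<0,\qquad 1+(I')^2=m\,I\,|I''|. \tag{3}$$

**Lemma 3.1** *Let $Q$ be a quadratic form of index at most $m$ and let $\delta>0$. Let $V,Z_1,\dots,Z_N$ be vectors with $Q(Z_i)>\delta$ for all $i$, and let $\mu_1,\dots,\mu_N>0$. If the maximum over $[0,1]^N$ of*
$$\Phi(\theta)=Q\Big(V+\sum_i\mu_i\theta_iZ_i\Big)+\delta\Big(\sum_i\mu_iI(\theta_i)\Big)^2$$
*is positive, then every maximizer belongs to $\{0,1\}^N$.*

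**Proof.** Let $\theta$ be a maximizer and suppose that $J=\{i\mid0<\theta_i<1\}$ is not empty. The form $\hat Q(Z,\xi)=Q(Z)+\delta\xi^2$ has index at most $m+1$. Denote its bilinear form by $\langle\cdot,\cdot\rangle$, and put
$$\kappa=\sum_{i\in J}\mu_iI(\theta_i),\qquad Y=\Big(V+\sum_i\mu_i\theta_iZ_i,\ \kappa\Big),\qquad Y_i=(Z_i,I'(\theta_i))\quad(i\in J).$$
The first order conditions in the variables indexed by $J$ read $\langle Y,Y_i\rangle=0$. Since $\hat Q(Y)=\Phi(\theta)>0$, the restriction of $\hat Q$ to the $\langle\cdot,\cdot\rangle$-orthogonal complement of $Y$ has index at most $m$. Therefore the symmetric matrix
$$M_{ij}=\sqrt{\frac{\mu_i\mu_j}{|I''(\theta_i)|\,|I''(\theta_j)|}}\ \langle Y_i,Y_j\rangle\qquad(i,j\in J)$$
has at most $m$ positive eigenvalues.

Half the Hessian of $\Phi$ in the same variables is
$$\big(\mu_i\mu_j\langle Y_i,Y_j\rangle\big)_{i,j\in J}-\delta\kappa\,\mathrm{diag}\big(\mu_i|I''(\theta_i)|\big).$$
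It is negative semidefinite, so every eigenvalue of $M$ is at most $\delta\kappa$. Hence $\operatorname{tr}M\le m\delta\kappa$. But (3) gives
$$\operatorname{tr}M=\sum_{i\in J}\mu_i\frac{Q(Z_i)+\delta I'(\theta_i)^2}{|I''(\theta_i)|}>\delta\sum_{i\in J}\mu_i\frac{1+I'(\theta_i)^2}{|I''(\theta_i)|}=m\delta\kappa ,$$
a contradiction. □

### 3.2 A Separation Theorem

In this subsection $q$ is a quadratic form on $\mathbb R^d$ of index at most $m$. We call a set *free* if it is nonempty, compact, convex and symmetric, and $q\le1$ on it. The rounding lemma gives a valid inequality with a large average violation.

**Proposition 3.1** *Let $C$ be free and $\delta>0$. Let $q(z_i)>1+\delta$ for $i=1,\dots,N$, and let $\mu_i>0$ satisfy $\sum\mu_i=1$ and $\sum\mu_iz_i=0$. Then some $\lambda\in C^*$ satisfies*
$$\sum_i\mu_i(\lambda z_i-1)_+>\nu:=\frac{c_m\sqrt\delta}{m(m+1)}\Big(1+\frac1\delta\Big)^{-m/2}.$$

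**Proof.** Put $s=\delta^{-1/2}$, $a=\sqrt{1+s^2}$ and $\theta_0=T(s)$. Since $1+(s+h)^2<(a+h)^2$ for $h>0$, we have
$$\sqrt\delta\,I(\theta_0)-\theta_0=\frac{c_m}s\int_0^\infty\frac{h\,dh}{(1+(s+h)^2)^{m/2+1}}>\frac{c_m}s\int_0^\infty\frac{h\,dh}{(a+h)^{m+2}}=\nu .$$
Apply Lemma 3.1 with $Q(z,\xi)=q(z)-\xi^2$, $Z_i=(z_i,1)$ and $V=(0,\nu)$. The maximum is positive, because
$$\Phi(\theta_0,\dots,\theta_0)=\delta I(\theta_0)^2-(\theta_0+\nu)^2>0 .$$
Thus $\Phi$ is positive at the incidence vector of some index set $E$, where the terms $I(\theta_i)$ vanish. This means that $q(y)>1$ for
$$y=\frac{\sum_{i\in E}\mu_iz_i}{\nu+\sum_{i\in E}\mu_i}.$$
Hence $y\notin C$, and $\lambda y>1$ for some $\lambda\in C^*$. The last inequality reads $\sum_{i\in E}\mu_i(\lambda z_i-1)>\nu$. □

A large average violation might be due to a few very distant points. The next lemma replaces them with points close to a larger free set.

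**Lemma 3.2** *Let $C$ be free, $\delta>0$, and $q(z_i)>1+\delta$ for $i=1,\dots,N$. There are a free set $C'\supseteq C$ and points $z_i'\in\operatorname{conv}(C'\cup\{z_i\})$ such that*
$$q(z_i')>1+\delta,\qquad z_i'\in(1+2\delta)C'.$$

**Proof.** Take a ball $B$ about the origin containing $C$ and all the $z_i$. The closure of the union of a chain of free subsets of $B$ is free. By Zorn's lemma, $C$ is therefore contained in a maximal free subset $C'$ of $B$. Fix $z=z_i$ and let $\tau=\max\{t\ge0\mid tz\in C'\}$. Then $\tau<1$.

For $t\in(\tau,1]$ let $y_t$ maximize $q$ over $C_t=\operatorname{conv}(C'\cup\{\pm tz\})$. Maximality of $C'$ gives $q(y_t)>1$, so $y_t\notin C'$. By the first order condition, $y_t$ also maximizes the linear function $b(y_t,\cdot)$ over $C_t$.

Write $y_t$ as a convex combination of $tz$, $-tz$ and a point of $C'$. One of $\pm tz$ has positive weight, so it maximizes $b(y_t,\cdot)$ as well. Changing the sign of $y_t$ if necessary, we obtain
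$$b(y_t,tz)=q(y_t)>1 .$$
Let $y$ be a cluster point of $y_t$ as $t\downarrow\tau$. Every point of $C_t$ is within distance $(t-\tau)\|z\|$ of $C'$, so $y\in C'$. It follows that $q(y)=1$ and $\tau\,b(y,z)=1$. In particular $\tau>0$. Writing $1/\tau=1+\rho$, we have
$$z\in(1+\rho)C',\qquad b(y,z)=1+\rho .$$

If $\rho\le2\delta$, take $z'=z$. Otherwise put $h=\delta/\rho<1/2$ and $z'=(1-h)y+hz$. Then $z'\in(1+\delta)C'$ and
$$q(z')=(1-h)^2+2h(1-h)(1+\rho)+h^2q(z)>1+2(1-h)\delta>1+\delta .\qquad\square$$

To pass to general measures we use the following consequence of the Vapnik–Chervonenkis theorem [16]. Given a Borel probability measure $\mu$ on $\mathbb R^d$, a set $X$ with $\mu(X)=1$ and $\epsilon>0$, some probability measure with finite support in $X$ differs from $\mu$ by at most $\epsilon$ on every halfspace.

**Theorem 3.1** *Let $q$ be a quadratic form of index at most $m$, let $C$ be free, and let $\delta>0$. For every Borel probability measure $\mu$ on $\{q\ge1+\delta\}$ there is $\lambda\in C^*$ such that*
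$$\mu\{z\mid|\lambda z|>1\}\ge\psi_m\Big(\frac\delta{1+\delta}\Big).$$

**Proof.** Suppose first that $\mu$ has finitely many atoms $z_i$, with masses $\mu_i$ and $q(z_i)>1+\delta$. Take $C'$ and $z_i'$ from Lemma 3.2. Apply Proposition 3.1 to $C'$ and to the points $\pm z_i'$ with masses $\mu_i/2$. We get $\lambda\in(C')^*\subseteq C^*$ with
$$\sum_i\mu_i(|\lambda z_i'|-1)_+>2\nu .$$
We have $|\lambda z_i'|\le1+2\delta$ for all $i$. Moreover $|\lambda z_i'|>1$ implies $|\lambda z_i|>1$, because $z'_i\in\operatorname{conv}(C'\cup\{z_i\})$. Therefore
$$\mu\{|\lambda z|>1\}>\frac\nu\delta=\frac{c_m}{m(m+1)\sqrt{1+\delta}}\Big(\frac\delta{1+\delta}\Big)^{(m-1)/2}.$$
If $\delta\le m$, then (2) shows that the first factor on the right is at least $1/(\sqrt{2\pi}(m+1)^2)$. If $\delta>m$, we use the same argument with $m$ in place of $\delta$, and the second factor is then at least $e^{-1/2}$. In both cases the claim holds with $\sqrt{2\pi e}$ in place of the constant $5$ in $\psi_m$.

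For a general $\mu$, apply this to a finitely supported approximation of $\mu$, with a slightly smaller $\delta$. The set $\{|\lambda z|>1\}$ is a disjoint union of two halfspaces. Since $\sqrt{2\pi e}<5$, a sufficiently accurate approximation gives the claim. □

The bound depends neither on $d$ nor on the shape of $C$.

### 3.3 The Centerpoint Theorem

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ and let $0<p<1$. Denote by $D_p(\mu)$ the intersection of all closed halfspaces of measure greater than $1-p$. This compact convex set lies in the convex hull of the support. It consists of the points of *Tukey depth* at least $p$: a point belongs to it if and only if every closed halfspace containing the point has measure at least $p$. The following fact is classical.

**Lemma 3.3** *If $p\le1/(d+1)$, then $D_p(\mu)\neq\emptyset$, and every open halfspace disjoint from $D_p(\mu)$ has measure at most $(d+1)p$.*

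**Proof.** Let $U$ be a compact convex set disjoint from $D_p(\mu)$. By Helly's theorem, some $d+1$ of the halfspaces defining $D_p(\mu)$ have no common point in $U$. Their complements cover $U$, so $\mu(U)<(d+1)p$. A ball containing the support therefore meets $D_p(\mu)$. The second claim follows by exhausting the open halfspace with compact convex sets. □

**Theorem 3.2** *Let $q$ be a quadratic function on $\mathbb R^d$, $\alpha\in\mathbb R$ and $\sigma,\delta>0$. Suppose that the homogenization of $q-\alpha+\sigma$ has index at most $m$. Let $\mu$ be a compactly supported probability measure on $\{q\ge\alpha+\delta\}$, and put*
$$p=\frac1{3(d+1)}\,\psi_m\Big(\frac\delta{\sigma+\delta}\Big).$$
*Then at least one of the following holds:*

*(a) some $z\in D_p(\mu)$ satisfies $q(z)>\alpha$;*

*(b) some $z,z'\in D_p(\mu)$ satisfy $b(z,z')<\alpha-2\sigma$.*

*If $q$ is a quadratic form, $\sigma=\alpha$ and $\mu$ is symmetric, then (a) holds.*

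**Proof.** The set $D=D_p(\mu)$ is nonempty. Suppose that both (a) and (b) fail, and let $H$ be the homogenization in the statement. Let $C$ be the convex hull of $D\times\{1\}$ and its opposite. Its points have the form $\theta(z,1)-(1-\theta)(z',1)$ with $z,z'\in D$ and $\theta\in[0,1]$. At such a point $H$ equals
$$\theta^2(q(z)-\alpha+\sigma)+(1-\theta)^2(q(z')-\alpha+\sigma)-2\theta(1-\theta)(b(z,z')-\alpha+\sigma)\le\sigma .$$
Thus $C$ is free for $H/\sigma$, while $H(z,1)/\sigma\ge1+\delta/\sigma$ on the support of $\mu$. Theorem 3.1 gives an affine function $\ell$ on $\mathbb R^d$ with $|\ell|\le1$ on $D$ and
$$\mu\{|\ell|>1\}\ge3(d+1)p .$$
By Lemma 3.3 this measure is at most $2(d+1)p$, a contradiction.

In the symmetric case $D$ is symmetric. If (a) fails, then $D$ itself is free for $q/\alpha$, and Theorem 3.1 leads to the same contradiction. □

The theorem has a form that involves only the values of $q$.

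**Corollary 3.1** *Let $q$ be a quadratic function on $\mathbb R^d$ of index at most $k$, and let $\mu$ be a compactly supported probability measure on $\{q\ge t\}$. For $\eta\in(0,1)$ and*
$$p=\frac{\eta^{k/2}}{15(d+1)(k+2)^2},$$
*the set $D=D_p(\mu)$ is nonempty and*
$$t-\max_Dq\le\eta\,\big(t-\min_Dq\big).$$

**Proof.** Let $\beta=\min_Dq$. The claim is immediate if $t\le\beta$. Otherwise apply Theorem 3.2 with $m=k+1$, $\delta=\eta(t-\beta)$, $\sigma=(1-\eta)(t-\beta)$ and $\alpha=t-\delta$. If (a) failed, then (1) would give $b\ge2\beta-\alpha=\alpha-2\sigma$ on $D\times D$, and (b) would fail too. Hence (a) holds, which proves the claim. □

The factor $\eta^{k/2}$ cannot be improved.

**Example 3.1** Let $q(u,\xi)=\|u\|^2-\xi$ and $t=0$. Let $\mu$ be the law of $(u,\|u\|^2)$ for $u$ uniform in the unit ball of $\mathbb R^k$. Then $q\ge-1$ on the convex hull of the support. A point $(u,\xi)$ with $q\ge-\eta$ lies in the halfspace
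$$\{(u',\xi')\mid2uu'-\xi'\ge\|u\|^2-\eta\}.$$
This halfspace meets the support only where $\|u'-u\|^2\le\eta$, so its measure is at most $\eta^{k/2}$. The conclusion of Corollary 3.1 therefore fails for $p>\eta^{k/2}$.

## 4 Cutting Plane Algorithms

Let $\mu$ be the uniform measure on a compact set $X$ of positive volume, and let $z\in D_p(\mu)$. For every $a\ne0$ we have
$$\operatorname{vol}\{y\in X\mid ay\le az\}\le(1-p)\operatorname{vol}X. \tag{4}$$
The next lemma limits the number of such reductions.

**Lemma 4.1** *Suppose $\|\nabla q\|\le G$ on $B_L\subset\mathbb R^d$, and let $h>0$. If a closed convex set $P\subseteq B_L$ contains a ball of radius $r$ and a point $z$ with $q(z)\ge t+h$, then*
$$\operatorname{vol}\{y\in P\mid q(y)\ge t\}\ge v(h):=\Big(\frac rL\Big)^d\Big(1+\frac{2LG}h\Big)^{-d}\operatorname{vol}B_L .$$

**Proof.** Shrink the ball towards $z$ by the factor $\tau=(1+2LG/h)^{-1}$. The image lies in $P$ and within distance $2L\tau$ of $z$. On it we have $q\ge t+h-2L\tau G\ge t$. □

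### 4.1 The Single Reverse Polar Problem

We consider two cases.

(I) A number $\sigma>0$ is known such that $wx\ge\alpha-2\sigma$ on $\Omega\times\Gamma$. We put $m=n$ if $\sigma\le\alpha$, and $m=n+1$ otherwise.

(II) The sets $\Omega,\Gamma$ are symmetric, $f,g$ are even and $\alpha>0$. We put $\sigma=\alpha$ and $m=n$.

Every instance falls under (I) for some $\sigma$. In both cases the homogenization of $wx-\alpha+\sigma$ has index $m$.

**Algorithm 1** Deep point algorithm for (SRP)

0. Set $P=B_L$, $\gamma=+\infty$, $\delta'=n\delta/(n+1)$ and $p=\psi_m(\delta'/(\sigma+\delta'))/(6n+3)$.
1. If $q\le\alpha+\delta$ on $P$, then stop. Return the last recorded point, or state that $\phi(\delta)=+\infty$ if there is none.
2. Let $\mu$ be uniform on $X=\{y\in P\mid q(y)\ge\alpha+\delta'\}$. If some $z\in D_p(\mu)$ has $q(z)>\alpha$, call the oracle at $z$. Otherwise choose $z',z''\in D_p(\mu)$ with $b(z',z'')<\alpha-2\sigma$, call the oracle at both, and let $z$ be one of them lying outside $\Omega\times\Gamma$.
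3. If $z\in\Omega\times\Gamma$ and $F(z)<\gamma$, record $z$ and set $\gamma=F(z)$.
4. Let $a$ be the vector returned at $z$. Add to $P$ the constraint $ay\le az$ in case (I), or $|ay|\le az$ in case (II). Go to 1.

Step 1 is the optimality test of [1], applied to the current outer approximation. It needs no oracle call.

**Theorem 4.1** *In cases (I) and (II), Algorithm 1 solves (SRP) with tolerance $\delta$ using*
$$O\Big(n^4\Big(1+\frac\sigma\delta\Big)^{(m-1)/2}\log\Big(n+\frac Lr+\frac{L^2}\delta\Big)\Big)$$
*oracle calls, where the implied constant is absolute.*

**Proof.** We show by induction that the steps are well defined, that $\gamma\ge\gamma^*$ and that $P\supseteq R(\gamma)$. The last two properties imply that $P$ contains a ball of radius $r$. If Step 1 does not stop, then Lemma 4.1 with $G=L$ and $h=\delta/(n+1)$ gives
$$\operatorname{vol}X\ge v(h)>0. \tag{5}$$
So $\mu$ is defined, and Theorem 3.2 provides the points required in Step 2.

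In case (II), $P$ and $\mu$ are symmetric, so alternative (a) always holds. In case (I) we have $b\ge\alpha-2\sigma$ on pairs of points of $\Omega\times\Gamma$, so one of $z',z''$ does lie outside this set.

If $z\notin\Omega\times\Gamma$, the cut is valid for $\Omega\times\Gamma$. Otherwise $z$ is feasible, and $F(z)\ge\gamma\ge\gamma^*$ after Step 3. The subgradient inequality then shows that the cut is valid for $R(\gamma)$, and $a\neq0$ because $F(\bar z)<F(z)$. In case (II) the reflected cut is valid as well. This completes the induction.

At termination, every point of $\Omega\times\Gamma$ with $wx>\alpha+\delta$ lies outside $R(\gamma)$. Hence $\gamma\le\phi(\delta)$, and the output is correct.

By (4), each iteration multiplies $\operatorname{vol}X$ by at most $1-p$. By (5), the number of iterations is therefore at most
$$1+\frac{2n}p\log\Big(\frac Lr\Big(1+\frac{2(n+1)L^2}\delta\Big)\Big).$$
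Since $m-1\le n$ and $(1+1/n)^{n/2}\le\sqrt e$, we have $1/p=O(n^3(1+\sigma/\delta)^{(m-1)/2})$. Each iteration makes at most two calls. □

### 4.2 Indefinite Quadratic Problems

For (QP) we need neither symmetry nor a prior bound on the range of $q$. Let $\Delta=q_{\max}-q_{\min}$ and $G=\max_{B_L}\|\nabla q\|$. Let $z_0$ be the center of a ball of radius $r$ in $K$. Comparing the values of $q$ at $z_0$ and $z_0\pm ru$, for unit vectors $u$, gives $\|\nabla q(z_0)\|\le\Delta/(2r)$ and $\|A\|\le\Delta/r^2$. Hence $G\le5L\Delta/r^2$. The known quantities
$$\eta'=\frac{k\eta}{k+1},\qquad h=\frac{\eta\,G\,r^2}{10(k+1)L}$$
therefore satisfy
$$\eta'\Delta+2h\le\eta\Delta. \tag{6}$$

**Subprocedure 1** Test of a level $t$

0. Set $P=B_L$, and let $p$ be as in Corollary 3.1 with $\eta'$ in place of $\eta$.
1. Let $X=\{y\in P\mid q(y)\ge t\}$. If $\operatorname{vol}X<v(h)$, then reject $t$ and stop.
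2. Let $\mu$ be uniform on $X$. Call the oracle at a maximizer $z$ and at a minimizer $z'$ of $q$ over $D_p(\mu)$.
3. If both points belong to $K$, then return $z$ and stop. Otherwise add to $P$ the cut obtained at one that does not, and go to 1.

**Theorem 4.2** *For every $\eta\in(0,1)$, an $\eta$-approximate solution of (QP) can be found deterministically with*
$$O\Big(d^2k^2\,\eta^{-k/2}\log^2\frac{2kL}{\eta r}\Big)$$
*oracle calls, where the implied constant is absolute.*

**Proof.** Put $\Lambda=\log(2kL/(\eta r))$, and note that $LG/h=10(k+1)L^2/(\eta r^2)$. By (4), Subprocedure 1 stops after
$$O(d\Lambda/p)=O(d^2k^2\eta^{-k/2}\Lambda)$$
calls. Since $P\supseteq K$ throughout, Lemma 4.1 shows that a rejected level satisfies $t>q_{\max}-h$. If a point $z$ is returned, then Corollary 3.1 and $q(z')\ge q_{\min}$ give
$$q(z)\ge(1-\eta')t+\eta'q_{\min}. \tag{7}$$

Start from $t_-=\min_{B_L}q-h$ and $t_+=\max_{B_L}q$. The test of $t_-$ returns a point, and $t_+>q_{\max}-h$. Test the midpoint of the interval. Let it replace $t_+$ if it is rejected, and $t_-$ otherwise. This preserves both properties.

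After $O(\Lambda)$ tests we have $t_+-t_-\le h$, and so $t_->q_{\max}-2h$. By (7) and (6), the point returned for $t_-$ satisfies
$$q_{\max}-q(z)\le\eta'\Delta+2h\le\eta\Delta .\qquad\square$$

### 4.3 Polyhedral Approximation

The same argument approximates a body and its polar together.

**Corollary 4.1** *For every symmetric convex body $K\subset\mathbb R^n$ and every $\eta\in(0,1)$ there are polytopes $U$ and $S$ with*
$$(1-\eta)S\subseteq U\subseteq K\subseteq S,$$
*such that the number of vertices of $U$ and the number of facets of $S$ are $O(n^3\eta^{-(n-1)/2}\log(2n/\eta))$.*

**Proof.** By John's theorem we may assume $B_1\subseteq K\subseteq B_{\sqrt n}$. The set $C=K\times K^*$ is free for $wx$ and contains a ball of radius $n^{-1/2}$. Put $\delta=\eta/(1-\eta)$ and $\delta'=n\delta/(n+1)$, and start from $S=W=[-\sqrt n,\sqrt n]^n$.

While $wx$ exceeds $1+\delta$ somewhere on $S\times W$, apply Theorem 3.1 to the uniform measure on
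$$X=\{(x,w)\in S\times W\mid wx\ge1+\delta'\}.$$
We get $\lambda=(\lambda_1,\lambda_2)$ such that $h_1=\max_K\lambda_1x$ and $h_2=\max_{K^*}\lambda_2w$ satisfy $h_1+h_2\le1$. Add $|\lambda_1x|\le h_1$ to $S$ and $|\lambda_2w|\le h_2$ to $W$. This preserves $C\subseteq S\times W$ and removes at least a fraction $\psi_n(\delta'/(1+\delta'))$ of $X$.

By Lemma 4.1 the process ends within the stated number of steps. Then $S\subseteq(1+\delta)W^*$ and $W^*\subseteq K$, so we take $U=W^*$. □

For symmetric bodies, this replaces the factor $e^{O(n)}$ of [9] by $O(n^3\log(2n/\eta))$. The result of [9] also covers nonsymmetric bodies. If only the inner polytope is wanted and $\eta$ is close to $1$, Barvinok's bound [17] is stronger.

## 5 Lower Bounds

The lower bounds use the standard device of hiding a spike at a random place, as in [10, 11]. We give the proofs because the exact base of the exponential matters here. Algorithms may be randomized, and must succeed with probability at least $1/2$ on every instance.

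**Theorem 5.1** *Let $d>k\ge1$ and $\eta\in(0,1)$. Any algorithm that finds an $\eta$-approximate solution of (QP) makes at least $\frac12\eta^{-k/2}-1$ oracle calls in the worst case, even if $L/r=O(1/(1-\eta))$.*

**Proof.** It suffices to treat $d=k+1$, since we may take the product with a unit ball in the remaining variables. Let
$$q(u,\xi)=\|u\|^2-\xi,\qquad K_0=\{(u,\xi)\mid\|u\|^2\le\xi\le1\},$$
and choose $\delta$ with $\delta/(1+\delta)$ slightly larger than $\eta$. For $e$ uniform in the ball of radius $\sqrt{1+\delta}$ of $\mathbb R^k$, put
$$K_e=\operatorname{conv}\big(K_0\cup\{(e,\|e\|^2-\delta)\}\big).$$
This body contains a ball of radius $1/4$ and lies in a ball of radius $O(1+\delta)$. The range of $q$ on it is $[-1,\delta]$, so every $\eta$-approximate solution has $q>0$.

We define default answers that do not depend on $e$. Points of $K_0$ are accepted. Points with $\xi>1$ are separated by $\xi'\le1$. Any other point $(u,\xi)$ is separated by $2uu'-\xi'\le\|u\|^2$. The last inequality is valid for $K_e$ unless $\|u-e\|<\sqrt\delta$, and in that case we call the point *informative*. The oracle gives the default answer at every point that is not informative. The same inequality shows that every point of $K_e$ with $q>0$ is informative.

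Fix the random bits of an algorithm that makes at most $N$ calls, and run it with the default answers. If none of its queries and not its output is informative, then the run on $K_e$ is identical and fails. Each of these at most $N+1$ points is informative with probability at most $(\delta/(1+\delta))^{k/2}$. Averaging over the bits gives
$$(N+1)\Big(\frac\delta{1+\delta}\Big)^{k/2}\ge\frac12 .$$
Letting $\delta/(1+\delta)$ decrease to $\eta$ proves the claim. □

**Theorem 5.2** *Let $n\ge2$ and $\alpha,\delta>0$. Both in case (I) with $\sigma=\alpha$ and in case (II), any algorithm that solves (SRP) with tolerance $\delta$ makes at least*
$$\frac14\Big(1+\frac\alpha\delta\Big)^{(n-1)/2}-1$$
*oracle calls in the worst case, even if $L^2=O(\alpha+\delta)$ and $L/r=O(1+\delta/\alpha)$.*

**Proof.** Take $\rho_0$ slightly smaller than $\sqrt\alpha$ and $\rho_1$ slightly larger than $\sqrt{\alpha+\delta}$. Let $f=g=\|\cdot\|^2$, and let $e$ be a uniform random unit vector. In case (II) put
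$$\Omega=\Gamma=\operatorname{conv}(B_{\rho_0}\cup\{\pm\rho_1e\}).$$
In case (I) put
$$\Omega=\Gamma=\operatorname{conv}\big(\{x\in B_{\rho_0}\mid ex\ge-\rho_0^2/\rho_1\}\cup\{\rho_1e\}\big),$$
so that $wx\ge-\rho_0^2>-\alpha$ on $\Omega\times\Gamma$. In both cases the origin is a low point and $\phi(\delta)<+\infty$. Moreover $B_{\rho_0^2/\rho_1}\subseteq R(\gamma^*)$ and $\Omega\times\Gamma\subseteq B_{\sqrt2\rho_1}$, which gives the stated bounds on $L$ and $r$.

Call $x$ *informative* if $|ex|>(\rho_0/\rho_1)\|x\|$. Suppose that $x$ is not informative. If $\|x\|\le\rho_0$, then $x\in\Omega$. If $\|x\|>\rho_0$, then $x/\|x\|$ strictly separates $x$ from $\Omega$. So the oracle can answer as for $B_{\rho_0}\times B_{\rho_0}$ unless a component of the query is informative. A feasible pair has $wx>\rho_0^2$, so it has a component of norm greater than $\rho_0$, and this component is informative.

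Let $\zeta=(1-\rho_0^2/\rho_1^2)^{1/2}$. A fixed $x\neq0$ is informative with probability
$$\frac{\int_0^\zeta s^{n-2}(1-s^2)^{-1/2}\,ds}{\int_0^1s^{n-2}(1-s^2)^{-1/2}\,ds}\le\zeta^{n-1},$$
as the substitution $s=\zeta s'$ in the numerator shows. Arguing as in Theorem 5.1, an algorithm with at most $N$ calls must satisfy $2(N+1)\zeta^{n-1}\ge1/2$. Finally let $\zeta^2$ tend to $\delta/(\alpha+\delta)$. □

**Remark 5.1** Suppose that $d>k$ and that $d$ and $\log(L/r)$ are polynomial in $k$. By Theorems 4.2 and 5.1, the best accuracy attainable for (QP) with polynomially many calls is $\eta=1-\Theta(\log k/k)$.

## 6 Conclusions

We have determined the oracle complexity of indefinite quadratic maximization over a convex body, up to factors polynomial in the dimension and in the logarithms of the data. The hard instances in Theorem 5.1 have a convex objective with $k$ curved directions. Hence adding any number of directions of the opposite curvature raises the worst-case number of cuts only by such factors, even though the form may admit no good splitting into convex quadratic parts.

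For (SRP) the upper bound covers every instance of Section 2. We have proved it tight for symmetric data and for $\sigma=\alpha$, but not for other values of $\sigma/\alpha$.

The algorithms compute deep points of explicitly known nonconvex sets, and we have not bounded the cost of doing so. We leave open whether the bound $\eta^{-k/2}$ can also be attained, up to polynomial factors, as a running time.
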